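\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\newcommand{\dens}{\overline{\operatorname{dens}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{A Series Test for the Weights in the Almost Sure Central Limit Theorem for Vector Semimartingales}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: Let $M$ be a vector semimartingale, normalized by deterministic right-continuous matrices $V_t$ such that $V_tV_t^*$ increases and $V_t^{-1}\to0$. We assume that the conditional characteristic function of $V_t^{-1}M_t$ converges almost surely to a characteristic function without zeros. Under a moment bound of arbitrarily small order, we prove the almost sure central limit theorem for every deterministic weight that passes an explicit series test. The test is also necessary, provided the limit law is not carried by a hyperplane and either $M$ is quasi-left-continuous or the limit is Gaussian. No regularity is required of the weight. Without the moment bound, a weight that passes the test can fail only through escape of mass to infinity.

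\section{Introduction}

\subsection{Motivation}

Let $(M_n)$ be a real random walk with centered i.i.d.\ steps of variance one. The almost sure central limit theorem (ASCLT) of Brosamler \cite{Br}, Schatte \cite{Sc} and Lacey and Philipp \cite{LP} states that, for $d_n=1/n$,
\begin{equation}\label{rw}
\frac1{D_N}\sum_{n=1}^N d_n\,\delta_{M_n/\sqrt n}\Rightarrow\mathcal N(0,1)\quad\text{a.s.},\qquad D_N=\sum_{n=1}^Nd_n .
\end{equation}
This is false for $d_n=1$, which raises the question of the admissible weights. Berkes and Cs\'aki \cite{BC} and H\"ormann \cite{H1} allowed weights larger than $1/n$. Under regularity assumptions on $(d_n)$, H\"ormann \cite{H2} then found the critical scale: the condition $d_n=O\bigl(D_n/(n(\log\log D_n)^\alpha)\bigr)$ is sufficient when $\alpha$ is large enough, and is not when $\alpha<1$.

For martingales, the ASCLT is due to Chaabane \cite{C1,C2}, Lifshits \cite{Li}, and Chaabane, Maaouia and Touati \cite{CMT}. Rates, moments and other growth regimes are studied in \cite{Ma}, \cite{BCF} and \cite{FK} respectively. Our starting point is the generalized ASCLT of Chaabane and Kebaier \cite[Theorem 3.1]{CK}. It concerns a quasi-left-continuous, locally square integrable vector martingale $M$ and the weight $d\log\det V_t^2$. Besides the convergence $(\mathcal H)$ of the conditional characteristic function, it assumes that $V_t^{-1}\langle M\rangle_t(V_t^*)^{-1}$ converges and that $V$ obeys an asymptotic differential equation.

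We keep $(\mathcal H)$ and strengthen this theorem in three ways.
\begin{enumerate}
\item The logarithmic weight is replaced by any weight satisfying a series test $(\mathcal W)$. In the setting of \cite{CK}, and in the wider one of Theorem \ref{main}(b), this test is \emph{necessary and sufficient} as soon as the limit is not carried by a hyperplane.
\item The normalization need only be right-continuous and monotone, with $V_t^{-1}\to0$. Different directions may grow on unrelated scales.
\item The process may be any semimartingale, in continuous or discrete time. Convergence of the bracket is replaced by a moment bound of some order $p>0$. For the weight of \cite{CK}, a $\log\log$ moment of order greater than one suffices.
\end{enumerate}
To our knowledge, no necessary and sufficient condition covering arbitrary weights was known even for \eqref{rw}. We do not treat the quadratic strong law of \cite{CK} or its rates.

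\subsection{Example: the weights of a random walk}

Let $d_n\ge0$ be arbitrary, with $D_N\to\infty$. Put
$$w_k=\sum_{4^k\le n<4^{k+1}}d_n,\qquad S_k=w_0+\dots+w_k .$$
Among the indices $k$ with $2^j\le S_k<2^{j+1}$, let $N_j(\eps)$ be the least number whose weights $w_k$ add up to at least $\eps2^j$, and let $N_j(\eps)=\infty$ if this is impossible. We prove that
$$\eqref{rw}\text{ holds}\iff\sum_je^{-N_j(\eps)}<\infty\ \text{ for every }\eps>0 .$$
In particular, \eqref{rw} holds whenever $nd_n\log\log D_n/D_n\to0$, and it fails whenever this quantity has a positive lower limit.

Section 2 fixes the notation. The results are stated in Section 3, proved in Section 4 and applied in Section 5. The appendix contains the proofs of the technical lemmas and of the applications.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Gamma^*$ for the transpose of a matrix $\Gamma$. If $\mu$ is a probability on $\R^d$, then $\hat\mu$ is its characteristic function and $\Gamma\mu$ is its image under $\Gamma$. We call $\mu$ \emph{full} if it is not carried by an affine hyperplane. Let $\mathrm{BL}$ be the set of $1$-Lipschitz functions $f:\R^d\to[-1,1]$. Weak convergence is metrized by $\dbl(\mu,\mu')=\sup_{f\in\mathrm{BL}}|\mu(f)-\mu'(f)|$.

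Let $M$ be a $d$-dimensional semimartingale, null at $0$, on a space $(\Omega,\F,(\F_t),\PP)$ satisfying the usual conditions. Let $(\mathsf b,\mathsf c,\nu)$ be its characteristics for a truncation function $\chi$, in the version of \cite[II.2.9]{JS}. For $u\in\R^d$ and $s\le t$, set
\begin{align*}
\Psi_t(u)&=i\langle u,\mathsf b_t\rangle-\tfrac12u^*\mathsf c_tu+\int_0^t\!\!\int_{\R^d}\bigl(e^{i\langle u,x\rangle}-1-i\langle u,\chi(x)\rangle\bigr)\nu(dr,dx),\\
\Phi_{s,t}(u)&=e^{\Psi_t(u)-\Psi_s(u)}\prod_{s<r\le t}\bigl(1+\Delta\Psi_r(u)\bigr)e^{-\Delta\Psi_r(u)},\qquad\Phi_t=\Phi_{0,t}.
\end{align*}
For a quasi-left-continuous local martingale, $\Phi_t$ is the function used in \cite{CK}. In discrete time, $\Phi_n(u)=\prod_{k\le n}\E[e^{i\langle u,\Delta M_k\rangle}\mid\F_{k-1}]$.

For fixed $\omega$, the function $\Phi_{s,t}$ is a characteristic function. It belongs to the increment over $(s,t]$ of a process with independent increments and characteristics $(\mathsf b,\mathsf c,\nu)(\omega)$; see \cite[II.4.15, II.5.2]{JS}. It is the product of an infinitely divisible characteristic function and of the characteristic functions
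\begin{equation}\label{atoms}
1+\Delta\Psi_r(u)=1+\int(e^{i\langle u,x\rangle}-1)\,\nu(\{r\},dx),\qquad s<r\le t .
\end{equation}
We shall use two known theorems.

\begin{theorem}[{\cite[II.2.47]{JS}}]\label{expo}
If $t\mapsto\Phi_t(u)$ never vanishes, then $e^{i\langle u,M_t\rangle}/\Phi_t(u)$ is a local martingale.
\end{theorem}

\begin{theorem}[\cite{BlD}]\label{hunt}
Let $(\G_k)$ be a filtration and let $(X_k)$ be uniformly bounded, with $X_k\to X$ a.s. Then $\E[X_k\mid\G_k]\to\E[X\mid\G_\infty]$ a.s.
\end{theorem}

\section{Statement of the main results}

The normalization is a deterministic family $(V_t)_{t\ge t_0}$ of invertible matrices. We assume only:

\medskip\noindent$\bullet\ (\mathcal C_0)$\quad $V$ is right-continuous, $V_sV_s^*\le V_tV_t^*$ for $t_0\le s\le t$, and $V_t^{-1}\to0$.

\medskip\noindent Put $Z_t=V_t^{-1}M_t$, and define the random probability $\pi_t$ by
$$\hat\pi_t(u)=\Phi_t\bigl((V_t^*)^{-1}u\bigr).$$
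If $M$ has independent increments, $\pi_t$ is the law of $Z_t$. The basic hypothesis is:

\medskip\noindent$\bullet\ (\mathcal H)$\quad there is a random probability $\mu_\infty$ such that, almost surely, $\pi_t\Rightarrow\mu_\infty$ and $\hat\mu_\infty$ has no zero.

\medskip
The normalization carries its own clock. Let $\Gamma_{s,t}=V_t^{-1}V_s$. The monotonicity in $(\mathcal C_0)$ says that $\|\Gamma_{s,t}\|\le1$ for $s\le t$, that is, $|V_t^{-1}x|$ is nonincreasing in $t$ for every $x$. Define the \emph{cells}
$$I_k=[t_k,t_{k+1}),\qquad t_{k+1}=\inf\{t\ge t_k:\|\Gamma_{t_k,t}\|\le1/2\},\qquad k\ge0 .$$
By $(\mathcal C_0)$ we have $t_k<t_{k+1}<\infty$ and
\begin{equation}\label{contr}
\|\Gamma_{s,t}\|\le2^{-m}\qquad\text{if } t_0\le s\le t_k\text{ and }t\ge t_{k+m}.
\end{equation}
Hence $V_{t_k}^{-1}\to0$, and so $t_k\to\infty$.

A \emph{weight} is a deterministic, locally finite measure $W$ on $[t_0,\infty)$ with infinite total mass. Its empirical measures are
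$$\mu^W_T=\frac1{W([t_0,T))}\int_{[t_0,T)}\delta_{Z_t}\,W(dt).$$
Put $w_k=W(I_k)$ and $S_k=w_0+\dots+w_k$, and define the \emph{blocks} $B_j=\{k:2^j\le S_k<2^{j+1}\}$, $j\ge0$. With $\min\emptyset=\infty$, let
$$N_j(\eps)=\min\Bigl\{\#K:\ K\subset B_j,\ \sum_{k\in K}w_k\ge\eps2^j\Bigr\}.$$
The series test is:

\medskip\noindent$\bullet\ (\mathcal W)$\quad $\displaystyle\sum_je^{-N_j(\eps)}<\infty$ for every $\eps>0$.

\medskip\noindent It forces $N_j(\eps)\ge2$ for large $j$, so it implies $w_k=o(S_k)$.

\subsection{The ASCLT with arbitrary weights}

For the converse statement we use the following condition on the jumps at predictable times. It holds trivially when $M$ is quasi-left-continuous.

\medskip\noindent$\bullet\ (\mathcal J)$\quad for every $\eps>0$, $\ \sup_{s\le t}\nu\bigl(\{s\}\times\{x:|V_t^{-1}x|>\eps\}\bigr)\to0$ a.s.

\begin{theorem}\label{main}
Assume $(\mathcal C_0)$, $(\mathcal H)$ and, for some $p>0$,
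$$(\mathcal M_p):\qquad\limsup_{t\to\infty}\int|x|^p\,\pi_t(dx)<\infty\quad\text{a.s.}$$
Let $W$ be a weight.
\begin{enumerate}
\item[(a)] If $(\mathcal W)$ holds, then
$$\text{\rm(ASCLT):}\qquad\mu_T^W\Rightarrow\mu_\infty\quad\text{a.s.}$$
\item[(b)] Suppose that $(\mathcal J)$ holds, or that $\mu_\infty$ is a.s.\ Gaussian. If $(\mathcal W)$ fails, then
$$\PP\bigl(\mu_\infty\text{ is full and }\mu_T^W\Rightarrow\mu_\infty\bigr)=0 .$$
\end{enumerate}
\end{theorem}

\subsection{The case of regular weights}

Condition $(\mathcal C)$ of \cite{CK} requires that $V$ be $C^1$, that $V_tV_t^*$ eventually increase, and that $a_t^{-1}V_t^{-1}V_t'\to U$ with $U+U^*$ positive definite. Here $a$ is continuous and decreases to $0$, and $A_t=\int_0^ta_s\,ds\to\infty$.

\begin{proposition}\label{reg}
\begin{enumerate}
\item[(i)] Condition $(\mathcal W)$ holds if $w_k\log\log S_k/S_k\to0$. It fails if $\liminf_k w_k\log\log S_k/S_k>0$.
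\item[(ii)] Assume $(\mathcal C)$ and take $t_0$ large enough. Then $(\mathcal C_0)$ holds. The weight $d\log\det V_t^2$ has bounded $(w_k)$ and satisfies $(\mathcal W)$. For $\alpha>0$, the weight $d\exp\{A_t/(\log A_t)^\alpha\}$ satisfies $(\mathcal W)$ if and only if $\alpha>1$.
\end{enumerate}
\end{proposition}

\begin{remark}
Theorem \ref{main}(a) contains \cite[Theorem 3.1]{CK}. There, $\hat\pi_t(u)\to\hat\mu_\infty(u)$ a.s.\ for each $u$. By Fubini's theorem this holds a.s.\ for almost every $u$, which gives $\pi_t\Rightarrow\mu_\infty$. The limit is infinitely divisible, so $\hat\mu_\infty$ has no zero. Finally, for a locally square integrable martingale, $\pi_t$ is centered with covariance $V_t^{-1}\langle M\rangle_t(V_t^*)^{-1}$. Thus $(\mathcal M_2)$ asks only that this matrix be a.s.\ bounded.
\end{remark}

\subsection{Weakening the moment hypothesis}

With no moment hypothesis, the limit is still identified up to its mass.

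\begin{theorem}\label{vague}
Assume $(\mathcal C_0)$, $(\mathcal H)$ and $(\mathcal W)$. Almost surely, every vague limit point of $\mu_T^W$ as $T\to\infty$ has the form $c\mu_\infty$ with $c\in[0,1]$. Hence, up to a null set,
$$\{\mu_T^W\Rightarrow\mu_\infty\}=\Bigl\{\lim_{R\to\infty}\limsup_{T\to\infty}\mu_T^W(|x|>R)=0\Bigr\}.$$
\end{theorem}

For weights of moderate growth, very little is needed to prevent the escape of mass. Let $h(y)=\log\log(e^e+y)$.

\begin{theorem}\label{loglog}
Assume $(\mathcal C_0)$ and $(\mathcal H)$, and let $w_k=O(S_k^{1-\alpha})$ for some $\alpha\in(0,1]$. If, for some $p>1$,
\begin{equation}\label{ll}
\limsup_{t\to\infty}\int h(|x|)^p\,\pi_t(dx)<\infty\quad\text{a.s.},
\end{equation}
then $\mu_T^W\Rightarrow\mu_\infty$ a.s. This is false for $p=1$, even for a real square integrable martingale with $V_t=\sqrt t$ and $W(dt)=dt/t$.
\end{theorem}

Conditions of the type \eqref{ll}, and counterexamples to the unconditional ASCLT, are known for independent summands \cite{BD,BDM,IL}; see also \cite{Li}. Theorem \ref{loglog} gives a pathwise version for semimartingales with matrix normalization.

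\section{Proofs of the main results}

We assume $(\mathcal C_0)$ and $(\mathcal H)$ throughout. Since $\Phi_r=\Phi_s\Phi_{s,r}$, for $t_0\le s\le r\le t$ and $v=(V_t^*)^{-1}u$ we have
\begin{equation}\label{id}
\hat\pi_s(\Gamma_{s,t}^*u)\,\Phi_{s,r}(v)=\hat\pi_r(\Gamma_{r,t}^*u).
\end{equation}
The map $t\mapsto\pi_t$ is weakly right-continuous. Suprema of expressions in $\hat\pi_t(u)$ can therefore be taken over countable sets.

For a sequence $(\xi_k)$ we write
$$\dens(\xi_k)=\limsup_{n\to\infty}S_n^{-1}\sum_{k\le n}w_k\xi_k .$$
Events are identified with their indicators, and finitely many undefined terms are ignored.

The next three lemmas are proved in the appendix. The first is a form of the stopped exponential martingale used in \cite[Chapter VIII]{JS} and \cite{CMT,CK}. The third combines two classical devices: exponential series tests, as in Prokhorov \cite{Pr} and Hill \cite{Hi}, and separate treatment of the largest coefficients, as in Montgomery-Smith \cite{MS}.

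\begin{lemma}\label{stop}
Let $s\le t$ and $v\in\R^d$, and let $F\subset\mathbb C$ be closed, with $1\in F$ and $0\notin F$. There are a real random variable $Y$ and an $F$-valued random variable $\Theta$ such that $\E[e^{iY}/\Theta\mid\F_s]=1$ and
$$(Y,\Theta)=\bigl(\langle v,M_t-M_s\rangle,\Phi_{s,t}(v)\bigr)\quad\text{a.s.\ on }\{\Phi_{s,r}(v)\in F\ \ \forall r\in[s,t]\}.$$
\end{lemma}

\begin{lemma}\label{tail}
Let $t_0\le s\le t$ and $y,\delta>0$. Let $G$ be the event that $|1-\hat\pi_r(u)|\le\delta$ for all $r\in[s,t]$ and $|u|\le1/y$. Then, with $c_d$ depending only on $d$,
$$\PP\bigl(G\cap\{|V_t^{-1}(M_t-M_s)|\ge y\}\mid\F_s\bigr)\le c_d\,\delta .$$
\end{lemma}

\begin{lemma}\label{law}
Assume $(\mathcal W)$. Let $(\xi_k)$ be random variables with values in $[-1,1]$, and let $c,C,q>0$. Suppose that
$$\E\exp\Bigl(\sum_kb_k\xi_k\Bigr)\le C\exp\Bigl(q\sum_kb_k\Bigr)$$
for every finitely supported deterministic sequence $(b_k)$ in $[0,c]$. Then $\dens(\xi_k)\le q$ a.s.
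\end{lemma}

\subsection{Proof of Theorem \ref{main}(a)}

\subsubsection{The conditional laws of the increments}

Put $\G_k=\F_{t_k}$ and $Z_t^k=V_t^{-1}(M_t-M_{t_k})$ for $t\ge t_k$. Fix a regular conditional law of the path of $M$ given $\G_k$, and let $\lambda_{k,t}$ be the resulting conditional law of $Z_t^k$. It is weakly right-continuous in $t$. Set
$$\tau(R)=\mu_\infty(|x|\ge R),\qquad\delta_m=\int\min(2,2^{-m}|x|)\,\mu_\infty(dx).$$
Both tend to $0$, as $R\to\infty$ and $m\to\infty$ respectively.

\begin{proposition}\label{cond}
Almost surely,
\begin{equation}\label{c1}
\lim_{k\to\infty}\ \sup_{t\ge t_k}\dbl\bigl(\lambda_{k,t}*\Gamma_{t_k,t}\mu_\infty,\ \mu_\infty\bigr)=0 .
\end{equation}
Consequently, almost surely, for all $m\ge1$ and all $R$ with $\tau(R)<1$,
\begin{align}
\limsup_k\ \sup_{t\ge t_{k+m}}\dbl(\lambda_{k,t},\mu_\infty)&\le\delta_m,\label{c2}\\
\limsup_k\ \sup_{t\ge t_k}\lambda_{k,t}(|x|\ge2R)&\le\frac{\tau(R)}{1-\tau(R)}.\label{c3}
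\end{align}
\end{proposition}

\begin{proof}
Fix $K\ge1$ and $\delta\in(0,1)$, and put
$$\Delta_k=\sup_{t\ge t_k,\,|u|\le K}|\hat\pi_t(u)-\hat\pi_{t_k}(u)|,\qquad E_k=\Bigl\{\inf_{t\ge t_k,\,|u|\le K}|\hat\pi_t(u)|<\delta\Bigr\}.$$
Let $|u|\le K$ and $t\ge s=t_k$. Apply Lemma \ref{stop} with $v=(V_t^*)^{-1}u$ and $F=\{|z|\ge\delta\}$, and set $\Lambda=e^{iY}/\Theta$. Outside $E_k$, identity \eqref{id} gives $|\Phi_{s,r}(v)|\ge\delta$ for all $r\in[s,t]$, and then
$$e^{i\langle u,Z_t^k\rangle}\,\hat\pi_s(\Gamma_{s,t}^*u)=\Lambda\,\hat\pi_t(u).$$
Since $|\Lambda|\le1/\delta$, we have on the whole space
$$\bigl|e^{i\langle u,Z_t^k\rangle}\hat\pi_s(\Gamma_{s,t}^*u)-\Lambda\hat\pi_s(u)\bigr|\le\tfrac2\delta(\Delta_k+\one_{E_k}).$$
Conditioning on $\G_k$ yields
\begin{equation}\label{c0}
\bigl|\hat\lambda_{k,t}(u)\,\hat\pi_{t_k}(\Gamma_{t_k,t}^*u)-\hat\pi_{t_k}(u)\bigr|\le\tfrac2\delta\,\E[\Delta_k+\one_{E_k}\mid\G_k].
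\end{equation}
By continuity in $u$ and right-continuity in $t$, this holds a.s.\ for all $|u|\le K$ and $t\ge t_k$ at once.

By $(\mathcal H)$, $\hat\pi_t\to\hat\mu_\infty$ locally uniformly, so $\Delta_k\to0$. The events $E_k$ decrease and belong to $\G_\infty$. By Theorem \ref{hunt}, the right side of \eqref{c0} tends to $0$ a.s.\ on $\{\min_{|u|\le K}|\hat\mu_\infty(u)|>\delta\}$. Let $K$ and $1/\delta$ run through the integers. As $\hat\mu_\infty$ has no zero, we obtain a.s., for every $u$,
$$\sup_{t\ge t_k}\bigl|\hat\lambda_{k,t}(u)\,\hat\mu_\infty(\Gamma_{t_k,t}^*u)-\hat\mu_\infty(u)\bigr|\to0 .$$
L\'evy's continuity theorem gives \eqref{c1}.

For \eqref{c2}, note that $\dbl(\lambda,\lambda*\Gamma\mu_\infty)\le\delta_m$ when $\|\Gamma\|\le2^{-m}$. For \eqref{c3}, use the portmanteau theorem and the inequality
$$\lambda(|x|\ge2R)\,(1-\tau(R))\le(\lambda*\Gamma\mu_\infty)(|x|\ge R),\qquad\|\Gamma\|\le1 .\qedhere$$
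\end{proof}

\subsubsection{A fundamental relation}

We separate the remote past from the recent increments, as is usual for independent summands \cite{LP,BC}. Fix $m\ge1$. For $t\in I_k$ with $k\ge m$, write
$$Z_t=R_t^m+Z_t^{k-m},\qquad R_t^m=V_t^{-1}M_{t_{k-m}},$$
and put $R_t^m=0$ for $t<t_m$. Define $\sigma_T^m$ in the same way as $\mu_T^W$, with $R^m_t$ in place of $Z_t$.

\begin{lemma}\label{fund}
Assume $(\mathcal W)$. For $f\in\mathrm{BL}$ and $m\ge1$,
$$\limsup_{T\to\infty}\bigl|\mu_T^W(f)-(\sigma_T^m*\mu_\infty)(f)\bigr|\le\delta_m\quad\text{a.s.}$$
\end{lemma}

\begin{proof}
For $k\ge m$ with $w_k>0$, put
$$\zeta_k=\frac1{2w_k}\int_{I_k}\Bigl(f(Z_t)-\int f(R_t^m+y)\,\lambda_{k-m,t}(dy)\Bigr)W(dt),$$
and put $\zeta_k=0$ otherwise. Then $|\zeta_k|\le1$, $\zeta_k$ is $\G_{k+1}$-measurable, and $\E[\zeta_k\mid\G_{k-m}]=0$. So the $\zeta_k$ are martingale differences along each residue class modulo $m+1$. If $(b_k)\subset[0,c]$ is finitely supported in one class, the Azuma--Hoeffding bound gives
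$$\E\exp\Bigl(\pm\sum b_k\zeta_k\Bigr)\le\exp\Bigl(\frac12\sum b_k^2\Bigr)\le\exp\Bigl(\frac c2\sum b_k\Bigr).$$
Apply Lemma \ref{law} to each class and each sign, and let $c\to0$. This gives $\sum_{k\le n}w_k\zeta_k=o(S_n)$ a.s. The last, incomplete cell of $[t_0,T)$ is negligible because $w_k=o(S_k)$. Finally, every translate of $f$ lies in $\mathrm{BL}$. By \eqref{c2}, replacing $\lambda_{k-m,t}$ by $\mu_\infty$ costs at most $\delta_m$ in the limit.
\end{proof}

Fix a countable set $\mathcal D\subset\mathrm{BL}$ of compactly supported functions whose span is dense in $C_0(\R^d)$. For $f\in\mathcal D$,
$$|(\sigma^m_T*\mu_\infty)(f)-\mu_\infty(f)|\le\eps+2\sigma_T^m(|x|>\eps).$$
Also $|R_t^m|\le|R_{t_k}^m|$ on $I_k$. Under $(\mathcal W)$, the ASCLT therefore follows once we show that, for every $\eps>0$,
\begin{equation}\label{aim}
\lim_{m\to\infty}\dens\bigl(\{|R_{t_k}^m|>\eps\}\bigr)=0\quad\text{a.s.}
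\end{equation}

\subsubsection{Verification of property \eqref{aim}}

We may assume $p\le1$. Then $|1-\hat\pi_t(u)|\le2|u|^p\int|x|^p\pi_t(dx)$. For an integer $\kappa$ and $i\ge1$, define
$$G_i=\bigl\{|1-\hat\pi_t(u)|\le\kappa|u|^p\ \text{ for all }u\in\R^d,\ t\in[t_{i-1},t_i]\bigr\}\in\G_i .$$
By $(\mathcal M_p)$, it suffices to prove \eqref{aim} on $\liminf_iG_i$, for each fixed $\kappa$.

Let $\eta_i=Z_{t_i}^{i-1}$. Let $\ell_i$ be the largest integer $r\ge1$ with $|\eta_i|\one_{G_i}\ge2^{r/2}$, and let $\ell_i=0$ if there is none. Lemma \ref{tail} gives
\begin{equation}\label{ell}
\PP(\ell_i\ge r\mid\G_{i-1})\le c_d\kappa\,2^{-pr/2},\qquad r\ge1 .
\end{equation}
Let $\xi_k$ be the indicator of the event that $\ell_i\ge k-i$ for some $1\le i\le k-m$. If $G_i$ holds for all $i>n$, and $k\ge n+m$ is such that $\xi_k=0$, then \eqref{contr} gives
\begin{equation}\label{small}
|R_{t_k}^m|\le|V_{t_k}^{-1}M_{t_n}|+\sum_{i=n+1}^{k-m}2^{-(k-i)}|\eta_i|\le|V_{t_k}^{-1}M_{t_n}|+4\cdot2^{-m/2}.
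\end{equation}

It remains to bound $\dens(\xi_k)$. Define $c$ by $e^c=2^{p/4}$, and let $(b_k)\subset[0,c]$ be finitely supported. Then
$$\sum_kb_k\xi_k\le\sum_{i\ge1}X_i,\qquad X_i=\sum_{r\ge m}b_{i+r}\one_{\{\ell_i\ge r\}},$$
and $X_i$ is $\G_i$-measurable. Telescoping with $e^{x+b}-e^x\le be^{x+b}$, we find
$$e^{X_i}\le1+\sum_{r\ge m}b_{i+r}\,e^{cr}\,\one_{\{\ell_i\ge r\}} .$$
With \eqref{ell}, this yields
$$\E[e^{X_i}\mid\G_{i-1}]\le\exp\Bigl(c_d\kappa\sum_{r\ge m}b_{i+r}2^{-pr/4}\Bigr).$$
Successive conditioning now gives
$$\E\exp\Bigl(\sum b_k\xi_k\Bigr)\le\exp\Bigl(q_m\sum b_k\Bigr),\qquad q_m=c_d\kappa\sum_{r\ge m}2^{-pr/4}.$$
By Lemma \ref{law}, $\dens(\xi_k)\le q_m$ a.s. Since $q_m\to0$ and $V_{t_k}^{-1}\to0$, \eqref{small} implies \eqref{aim}. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}(b)}

Fix $\eps\in(0,1]$ such that $\sum_je^{-N_j}=\infty$, where $N_j=N_j(\eps)$. We use a change of measure, as in a large deviation lower bound, to make $Z$ large on some of the heavy cells of a block. The test function is chosen so that the other cells cannot compensate.

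\subsubsection{Large values on a cell}

Each cell has a slowly contracted direction. Indeed, the matrices $\Gamma_{t_k,t}^*\Gamma_{t_k,t}$ decrease in $t\in I_k$ and have norm greater than $1/4$. Their limit as $t\uparrow t_{k+1}$ has a unit eigenvector $e_k$ with eigenvalue at least $1/4$. Hence
\begin{equation}\label{slow}
|\Gamma_{t_k,t}z|\ge\tfrac12|\langle e_k,z\rangle|,\qquad t\in I_k,\ z\in\R^d .
\end{equation}

\begin{lemma}\label{kick}
For almost every $\omega$ such that $\mu_\infty$ is full, there is $m\ge1$ such that, for every $y>0$,
$$\liminf_k\ \inf_{b\in\R}\ \lambda_{k-m,t_k}\bigl(|\langle e_k,x\rangle-b|>y\bigr)>0 .$$
\end{lemma}

\begin{proof}
The laws that are not full form a weakly closed set. Choose $m$ so that $\delta_m$ is smaller than the $\dbl$-distance from $\mu_\infty$ to this set. The sequence $(\lambda_{k-m,t_k})_k$ is tight by \eqref{c3}, and its limit points are full by \eqref{c2}.

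Each limit point $\lambda$ is also infinitely divisible. To see this, pass to a further subsequence along which $\Gamma_{t_{k-m},t_k}\to\Gamma$. By \eqref{c1} and \eqref{id},
$$\hat\lambda(u)=\frac{\hat\mu_\infty(u)}{\hat\mu_\infty(\Gamma^*u)}=\lim\Phi_{t_{k-m},t_k}\bigl((V_{t_k}^*)^{-1}u\bigr).$$
If $\mu_\infty$ is Gaussian, the first equality shows that $\lambda$ is Gaussian. Under $(\mathcal J)$, the factors \eqref{atoms} in the last expression belong to uniformly infinitesimal laws, and the remaining factor is infinitely divisible. Khinchin's theorem, that limits of row sums of null arrays are infinitely divisible \cite[Theorem 9.3]{Sa}, then applies.

If the lemma failed for some $y$, the corresponding numbers $b$ would be bounded, by tightness. Passing to the limit, we would find a limit point $\lambda$, a unit vector $e$ and a real $b$ with $\lambda(|\langle e,x\rangle-b|>y)=0$. This is impossible, since an infinitely divisible law on $\R$ that is not a point mass has unbounded support \cite[Corollary 24.4]{Sa}.
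\end{proof}

\subsubsection{Choice of a test function}

Since $\mu_\infty$ is random, we work with a countable family of deterministic choices. A \emph{parameter} consists of positive integers $m,R,L$, a point $a\in\mathbb Q^d$, a rational $\beta$, and a finitely supported sequence $(\gamma_r)_{r\in\mathbb Z}$ of nonnegative rationals, subject to
\begin{equation}\label{par}
L>m,\qquad|\beta|\le\tfrac14,\qquad\sum_r\gamma_r\le\frac\eps8,\qquad\gamma_r\ge\beta\ \text{ for }-m\le r\le-1 .
\end{equation}
Given a parameter, set $\eta=\eps/(16L)$ and
$$f(x)=f_a(x)=\min\bigl\{1,(|x-a|/R-1)^+\bigr\},\qquad E_k=\{|\langle e_k,Z_{t_k}\rangle|>14R\}.$$
For $t\ge t_k$, let
$$F_{k,t}=\int f(\Gamma_{t_k,t}Z_{t_k}+y)\,\lambda_{k,t}(dy).$$
This is a version of $\E[f(Z_t)\mid\G_k]$ that is right-continuous in $t$. Let $G_k\in\G_k$ be the event on which the following three properties hold:
\begin{enumerate}
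\item[(G1)] $\PP(E_{k+m}\mid\G_k)\ge e^{-L}$;
\item[(G2)] if $E_k$ occurs, then $F_{k,t}\ge\beta+\frac12$ for all $t\in I_k$;
\item[(G3)] $F_{k,t}\ge\beta-\gamma_r$ for all $r\ge1$ and $t\in I_{k+r}$.
\end{enumerate}

\begin{lemma}\label{choice}
For almost every $\omega$ such that $\mu_\infty$ is full, there is a parameter for which $\beta<\mu_\infty(f)<\beta+\eta$ and $G_k$ holds for all large $k$.
\end{lemma}

\begin{proof}
Take $m$ from Lemma \ref{kick}. For an integer $R\ge1$, put
$$\beta_R=\inf_{a\in\R^d}\mu_\infty(f_a),\qquad\theta_r=\int\min(1,2^{-r}|x|/R)\,\mu_\infty(dx).$$
We have $\beta_R\le\tau(R)$. By $(\mathcal M_p)$ and Fatou's lemma, $\int\log(1+|x|)\,\mu_\infty(dx)<\infty$. So $\sum_{r\ge1}\theta_r\to0$ as $R\to\infty$, by dominated convergence. Fix $R$ such that
$$\tau(R)\le\tfrac18,\qquad m\beta_R+\sum_{r\ge1}\theta_r<\frac\eps8 .$$
Next fix $L>m$ such that the lower limit in Lemma \ref{kick}, with $y=14R$, exceeds $e^{-L}$. Then (G1) holds for large $k$.

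Choose a rational $\beta\in(\beta_R-\eta,\beta_R)$, and then $a\in\mathbb Q^d$ with $\mu_\infty(f_a)<\beta+\eta$. Necessarily $|a|\le3R$. Otherwise $f_a=1$ on $\{|x|\le R\}$, and we would have $\mu_\infty(f_a)\ge7/8$. Thus $f=1$ on $\{|x|\ge5R\}$. On $E_k$, inequality \eqref{slow} gives $F_{k,t}\ge\lambda_{k,t}(|y|<2R)$ for $t\in I_k$. By \eqref{c3}, this exceeds $3/4$ for large $k$, uniformly in $t$. This proves (G2).

Every translate of $f$ is $1/R$-Lipschitz, takes values in $[0,1]$, and has $\mu_\infty$-integral at least $\beta_R$. Whatever the value of $Z_{t_k}$, relations \eqref{c1} and \eqref{contr} therefore give
$$F_{k,t}\ge\beta_R-\theta_r-o(1)\qquad(k\to\infty),$$
uniformly in $r\ge1$ and $t\in I_{k+r}$. For the finitely many $r\ge1$ with $\theta_r>(\beta_R-\beta)/2$, take a rational $\gamma_r$ slightly larger than $\theta_r$. Put $\gamma_r=\beta^+$ for $-m\le r\le-1$, and $\gamma_r=0$ for all other $r$. Then \eqref{par} holds, and (G3) holds for large $k$.
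\end{proof}

\subsubsection{A change of measure on each block}

Write $\mathcal B_j=\bigcup_{k\in B_j}I_k$, and note that $W(\mathcal B_j)<2^{j+1}$.

\begin{lemma}\label{dev}
For each parameter, almost surely on $\liminf_kG_k$,
$$2^{-j}\int_{\mathcal B_j}\bigl(f(Z_t)-\beta\bigr)W(dt)\ge2\eta\quad\text{for infinitely many }j .$$
\end{lemma}

\begin{proof}
Fix $r_0>m$ such that $\gamma_r=0$ for $r\ge r_0$. Consider an index $j$ with $N_j<\infty$, large enough that $k_j:=\min B_j-r_0\ge0$. Let $K_j\subset B_j$ have $N_j$ elements and weight at least $\eps2^j$. Put
$$g_k=\frac{w_k}2-\sum_{l\in B_j}\gamma_{l-k}w_l .$$
By \eqref{par}, $\sum_{k\in K_j}g_k\ge\eps2^j/4$. List $K_j$ in increasing order and keep every $L$-th element, starting from the best of the $L$ possible positions. We obtain a set $K$, whose elements are at least $L$ apart, such that
\begin{equation}\label{gain}
\#K\le N_j/L+1,\qquad\sum_{k\in K}g_k\ge\frac{\eps2^j}{4L}=4\eta\,2^j .
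\end{equation}

For $k\in K$, let $\rho_k=\one_{E_k}/\PP(E_k\mid\G_{k-m})$ on $G_{k-m}$, and let $\rho_k=1$ elsewhere. Then $\rho_k$ is $\G_k$-measurable, $\E[\rho_k\mid\G_{k-m}]=1$, and $\rho_k\le e^L$ by (G1). As $L>m$, the product $\prod_{k\in K}\rho_k$ is the density of a probability $\widetilde\PP$ that agrees with $\PP$ on $\G_{k_j}$. This density is at most $e^{L+N_j}$.

For $t\in\mathcal B_j$, put $X_t=f(Z_t)$ if $G_k$ holds for all $k_j\le k\le\max B_j$, and put $X_t=1$ otherwise. In all cases $X_t\ge f(Z_t)$. Let $t\in I_l$ with $l\in B_j$. There are two situations.

\medskip\noindent$\bullet$ If $k-m\le l<k$ for some $k\in K$, then $X_t-\beta\ge-\beta\ge-\gamma_{l-k}$. This does not occur when $l\in K$.

\medskip\noindent$\bullet$ Otherwise, let $k$ be the largest element of $K\cup\{k_j\}$ with $k\le l$. Every larger $k'\in K$ satisfies $k'-m\ge l+1$. The product of the corresponding $\rho_{k'}$ has conditional mean $1$ given $\G_{l+1}$, so $\widetilde\E[f(Z_t)\mid\G_k]=F_{k,t}$. Recall also that $X_t=1$ outside $G_k$. If $l>k$, property (G3) gives
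$$\widetilde\E[X_t-\beta\mid\G_k]\ge-\gamma_{l-k},$$
and the right side is $0$ when $k=k_j$. If $l=k$, then $k\in K$, and $\widetilde\PP$-a.s.\ either $E_k$ occurs or $G_{k-m}$ fails. In the latter case $X_t=1$. Property (G2) gives
$$\widetilde\E[X_t-\beta\mid\G_k]\ge\tfrac12 .$$

\medskip
Let $Y_j=2^{-j}\int_{\mathcal B_j}(X_t-\beta)\,W(dt)$. Integrating these bounds and using \eqref{gain}, we get $\widetilde\E[Y_j\mid\G_{k_j}]\ge4\eta$. Since $Y_j\le3$, it follows that $\widetilde\PP(Y_j\ge2\eta\mid\G_{k_j})\ge2\eta/3$. The bound on the density then gives
\begin{equation}\label{lower}
\PP(Y_j\ge2\eta\mid\G_{k_j})\ge\tfrac23\,\eta\,e^{-L}e^{-N_j}.
\end{equation}

Among the indices $j$ considered, keep every $(r_0+1)$-th, starting from a position for which $\sum e^{-N_j}$ still diverges. Two retained indices $j<j'$ are separated by at least $r_0$ nonempty blocks. Hence $k_{j'}\ge\max B_j+1$, and $Y_j$ is $\G_{k_{j'}}$-measurable. By \eqref{lower} and the conditional Borel--Cantelli lemma, almost surely $Y_j\ge2\eta$ infinitely often. On $\liminf_kG_k$ we have $X_t=f(Z_t)$ on $\mathcal B_j$ for all large $j$, which proves the lemma.
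\end{proof}

\subsubsection{End of the proof}

There are countably many parameters, so Lemma \ref{dev} holds for all of them outside one null set. Suppose that $\mu_\infty$ is full and $\mu_T^W\Rightarrow\mu_\infty$, and take the parameter given by Lemma \ref{choice}. The convergence implies
$$\int_{\mathcal B_j}\bigl(f(Z_t)-\mu_\infty(f)\bigr)W(dt)=o(2^j).$$
Therefore
$$\limsup_j\,2^{-j}\int_{\mathcal B_j}\bigl(f(Z_t)-\beta\bigr)W(dt)\le2\bigl(\mu_\infty(f)-\beta\bigr)<2\eta .$$
This contradicts Lemma \ref{dev}. \hfill$\Box$

\subsection{Proof of Theorem \ref{vague}}

We first show that the remote past is seldom of intermediate size: for $0<\eps<K$,
\begin{equation}\label{ann}
\lim_{m\to\infty}\limsup_{T\to\infty}\sigma_T^m(\eps\le|x|\le K)=0\quad\text{a.s.}
\end{equation}
Fix an integer $L$ with $2^{1-L}K\le\eps/2$, and let $q\in(0,1)$ and $m\ge1$. Write $x_k=M_{t_{k-m}}$. Let $E_k\in\G_{k-m}$ be the event on which
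$$|V_{t_k}^{-1}x_k|\ge\eps,\qquad|V_{t_{k+1}}^{-1}x_k|\le K,\qquad\sup_{l\ge k-m}\lambda_{k-m,t_l}(|x|\ge2^{m-1}\eps)\le q .$$
The first two inequalities hold whenever $\eps\le|R_t^m|\le K$ for some $t\in I_k$. By \eqref{c3}, almost surely, for every sufficiently large $m$ the third holds for all large $k$.

Let $l\ge k+L$. On $E_k\cap E_l$ we have $|V_{t_l}^{-1}x_k|\le\eps/2$, so $|V_{t_l}^{-1}(x_l-x_k)|\ge\eps/2$. By \eqref{contr}, this forces $|Z^{k-m}_{t_{l-m}}|\ge2^{m-1}\eps$. Thus $\PP(E_l\mid\G_{k-m})\le q$ on $E_k$. By induction,
$$\PP(E_{k_1}\cap\dots\cap E_{k_n})\le q^{n-1}$$
for distinct indices in one residue class modulo $L$. If $(b_k)\subset[0,1]$ is finitely supported in one class, expanding the product gives
\begin{align*}
\E\exp\Bigl(\sum b_k\one_{E_k}\Bigr)&=\E\prod_k\bigl(1+(e^{b_k}-1)\one_{E_k}\bigr)\\
&\le q^{-1}\prod_k\bigl(1+q(e^{b_k}-1)\bigr)\le q^{-1}\exp\Bigl(2q\sum b_k\Bigr).
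\end{align*}
Lemma \ref{law}, applied to each class, yields $\dens(E_k)\le2qL$ a.s. Since $L$ depends on neither $m$ nor $q$, \eqref{ann} follows.

Now fix $\omega$ such that \eqref{ann} holds for all rational $\eps,K$, and Lemma \ref{fund} holds for all $m$ and all $f\in\mathcal D$. Suppose that $\mu_{T_n}^W\to\mu$ vaguely, with $T_n\to\infty$. After a diagonal extraction, $\sigma_{T_n}^m$ converges vaguely to some $\sigma^m$ for every $m$. For $f\in\mathcal D$, the function $\tilde f(x)=\int f(x+y)\,\mu_\infty(dy)$ lies in $C_0(\R^d)$. Hence
$$|\mu(f)-\sigma^m(\tilde f)|\le\delta_m .$$
By \eqref{ann}, a vague limit point of $(\sigma^m)$ vanishes on every open annulus $\{\eps<|x|<K\}$. It therefore equals $c\delta_0$ with $c\in[0,1]$. So $\mu(f)=c\tilde f(0)=c\mu_\infty(f)$ for all $f\in\mathcal D$, and $\mu=c\mu_\infty$. \hfill$\Box$

\subsection{Proof of Theorem \ref{loglog}}

\subsubsection{The case $p>1$}

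Condition $(\mathcal W)$ holds by Proposition \ref{reg}(i), so it suffices to prove \eqref{aim}. For $y\ge1$ and $|u|\le1/y$, we have $|1-\hat\pi_t(u)|\le y^{-1/2}+2\pi_t(|x|>\sqrt y)$. By \eqref{ll} and Markov's inequality, the events
$$G^n=\bigl\{|1-\hat\pi_t(u)|\le n\,h(y)^{-p}\ \text{ for all }t\ge t_n,\ y\ge1,\ |u|\le1/y\bigr\}$$
cover $\Omega$ up to a null set.

Fix $n$ and $m$, and let $r_j=\lceil2^{\alpha j/2}\rceil$. For $k\in B_j$, we have $\max_{l\le k}w_l=O(2^{(1-\alpha)j})$, so $k+1\ge c\,2^{\alpha j}$ for some $c>0$. For large $j$ and $k\in B_j$, we may thus write
$$|R_{t_k}^m|\le|V_{t_k}^{-1}M_{t_n}|+2^{-r_j}\bigl|Z^n_{t_{k-r_j}}\bigr|+2^{-m}\bigl|Z^{k-r_j}_{t_{k-m}}\bigr| .$$
On $G^n$, the right side is at most $o(1)+2^{-m/2}$ unless one of the following events occurs:
$$E_k'=G^n\cap\bigl\{|Z^n_{t_{k-r_j}}|\ge2^{r_j/2}\bigr\},\qquad E_k''=\bigl\{|Z^{k-r_j}_{t_{k-m}}|\ge2^{m/2}\bigr\}.$$

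By Lemma \ref{tail}, $\PP(E_k')=O(j^{-p})$ uniformly in $k\in B_j$. So $\sum_j2^{-j}\sum_{k\in B_j}w_k\one_{E_k'}$ has finite mean, and $\dens(E_k')=0$ a.s.

Within $B_j$, the variables $\zeta_k=\one_{E_k''}-\PP(E_k''\mid\G_{k-r_j})$ are orthogonal when their indices differ by at least $r_j$. Hence
$$\E\Bigl(2^{-j}\sum_{k\in B_j}w_k\zeta_k\Bigr)^2=O(r_j2^{-\alpha j})=O(2^{-\alpha j/2}),$$
and these block sums tend to $0$ a.s. Summing over the blocks, we get
$$\dens(E_k'')\le4\limsup_k\ \sup_{t\ge t_k}\lambda_{k,t}(|x|\ge2^{m/2}).$$
By \eqref{c3}, this tends to $0$ as $m\to\infty$. This proves \eqref{aim}.

\subsubsection{The case $p=1$}

The example uses rare large jumps, in the spirit of \cite{BDM,Li}. Let $s_j=\exp(2^j)$ and $t_0=1$. Let $M$ be the sum of a standard Brownian motion and of processes $J^j$, $j\ge1$, all independent. The process $J^j$ jumps at the points of a Poisson process of rate $1/j$ on $[s_j,s_j+1]$, and its jumps are $\pm s_{j+1}$ with equal probabilities. Then $M$ is a quasi-left-continuous square integrable martingale, and $\pi_t$ is the law of $Z_t=M_t/\sqrt t$.

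Let $s_j\le t<s_{j+1}$. The processes $J^i$ with $i\le j-3$ contribute to $Z_t$ a variance of at most $js_j^{-1/2}$, which tends to $0$. The others have made on average at most $3/(j-2)$ jumps, each of size at most $s_{j+1}$. Therefore $\pi_t\Rightarrow\mathcal N(0,1)$. Since $h$ is subadditive and $h(s_{j+1})=O(j)$, we also have $\E h(|Z_t|)=O(1)$.

By the Borel--Cantelli lemma, a.s.\ $J^j$ has exactly one jump for infinitely many $j$. Almost surely, the earlier jumps add up to $O(js_j)$, and the Brownian part is $O(t^{2/3})$. For such $j$, if large, $|Z_t|\ge s_j/2$ on $[s_j+1,s_{j+1}]$. This interval carries asymptotically half the mass of $dt/t$ on $[1,s_{j+1}]$. So the ASCLT fails almost surely. \hfill$\Box$

\section{Application: random walks and weighted L\'evy processes}

We first record the result announced in Section 1.2.

\begin{proposition}\label{app1}
Let $(M_n)$ be a real random walk with centered i.i.d.\ steps of variance one, and let $d_n\ge0$ with $D_N\to\infty$. Then \eqref{rw} holds if and only if the numbers $w_k=\sum_{4^k\le n<4^{k+1}}d_n$ satisfy $(\mathcal W)$. It holds if $nd_n\log\log D_n/D_n\to0$, and it fails if this quantity has a positive lower limit.
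\end{proposition}

Chaabane and Kebaier \cite[Section 5]{CK} apply their theorem to a weighted L\'evy process. We consider such a process jointly with the unweighted one. Let $X$ be a centered real L\'evy process with $\E X_1^2=1$. Fix $\theta\in(0,1)$, and put
$$g_s=(\theta s^{\theta-1})^{1/2}e^{s^\theta/2}\one_{\{s>1\}},\quad M_t=\Bigl(X_t,\int_0^tg_s\,dX_s\Bigr)^*,\quad V_t=\begin{pmatrix}t^{1/2}&0\\0&e^{t^\theta/2}\end{pmatrix}.$$
The diagonal entries of $V_t^{-1}V_t'$ have different orders, so $(\mathcal C)$ does not hold.

\begin{proposition}\label{app2}
Take $t_0$ large enough.
\begin{enumerate}
\item We have $\mu_T^W\Rightarrow\mathcal N(0,\mathrm{Id})$ a.s.\ if and only if $(\mathcal W)$ holds for the cells $[4^kt_0,4^{k+1}t_0)$. In particular, the ASCLT holds for $dt/t$ and fails for $d\log\det V_t^2$.
\item For $\alpha>0$, the second coordinate alone satisfies the ASCLT with the weight $d\exp\{t^\theta/(\theta\log t)^\alpha\}$ if and only if $\alpha>1$.
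\end{enumerate}
\end{proposition}

Thus, for a full limit, the admissible weights are governed by the slowest contraction of $V_t^{-1}$. Outside $(\mathcal C)$, the determinant may give the wrong weight.

\section{Appendix}

\subsection{Proof of Lemma \ref{stop}}

For $r\in(s,t]$, let $H_r=1$ if $\Phi_{s,r'}(v)\in F$ for all $r'\in[s,r]$. Let $H_r=0$ in all other cases. The process $\operatorname{dist}(\Phi_{s,r}(v),F)$ is predictable and c\`adl\`ag. So its running supremum is predictable, and so is $H$.

The semimartingale $M'=H\cdot M$ has characteristics $(H\cdot\mathsf b,H\cdot\mathsf c,H\cdot\nu)$. Its function $\Phi'_r(v)$ equals $1$ up to time $s$, and equals $\Phi_{s,r}(v)$ while $H_r=1$. Afterwards it stays constant, at the last such value or at a left limit of such values. Hence it always lies in the closed set $F$. By Theorem \ref{expo}, $e^{i\langle v,M'\rangle}/\Phi'(v)$ is a local martingale. It is bounded and equals $1$ at time $s$. Take $Y=\langle v,M'_t\rangle$ and $\Theta=\Phi'_t(v)$. \hfill$\Box$

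\subsection{Proof of Lemma \ref{tail}}

We may assume $\delta\le1/8$. Let $D=V_t^{-1}(M_t-M_s)$, $|u|\le1/y$ and $v=(V_t^*)^{-1}u$. On $G$, identity \eqref{id} gives
$$|\Phi_{s,r}(v)-1|\le\frac{2\delta}{1-\delta}\le3\delta,\qquad s\le r\le t .$$
Apply Lemma \ref{stop} with $F=\{|z-1|\le3\delta\}$. Then $|1/\Theta-1|\le5\delta$, and
$$\E\bigl[(1-\cos\langle u,D\rangle)\one_G\mid\F_s\bigr]\le\E[1-\cos Y\mid\F_s]=\operatorname{Re}\E\bigl[e^{iY}(1/\Theta-1)\mid\F_s\bigr]\le5\delta .$$
Now average over the ball $|u|\le1/y$. For $|x|\ge y$, the average of $1-\cos\langle u,x\rangle$ is bounded below by a positive constant depending only on $d$. \hfill$\Box$

\subsection{Proof of Lemma \ref{law}}

We may assume $q\le1$. Fix $\eps\in(0,1)$ and write $N_j=N_j(\eps)$. Let $K_j$ consist of the $N_j-1$ heaviest indices of $B_j$, with $K_j=B_j$ if $N_j=\infty$. Then $\sum_{k\in K_j}w_k<\eps2^j$, and $(N_j-1)w_k\le\eps2^j$ for $k\in B_j\setminus K_j$.

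Let $J\subset B_j\setminus K_j$. Apply Markov's inequality with $b_k=c(N_j-1)w_k/(\eps2^j)\le c$ for $k\in J$. This gives
$$\PP\Bigl(\sum_{k\in J}w_k(\xi_k-q)>\frac{\eps2^j}c\Bigr)\le Ce^{1-N_j}.$$
We use this for the sets
$$J_{j,l}=\{k\in B_j\setminus K_j:\ S_k\le(1+l\eps)2^j\},\qquad l=0,\dots,\lfloor1/\eps\rfloor .$$
By $(\mathcal W)$ and the Borel--Cantelli lemma, almost surely all the corresponding sums are at most $\eps2^j/c$ for large $j$.

For large $j$ we also have $\max_{k\in B_j}w_k<\eps2^j$. Let $n\in B_j$, and choose $l$ with $(1+l\eps)2^j\le S_n<(1+(l+1)\eps)2^j$. The set $\{k\in B_j:k\le n\}$ then differs from $J_{j,l}$ by indices of total weight at most $3\eps2^j$. Since $|\xi_k-q|\le2$,
$$\sum_{k\in B_j,\ k\le n}w_k(\xi_k-q)\le(c^{-1}+6)\,\eps2^j .$$
Summing over the blocks gives $\dens(\xi_k)\le q+2(c^{-1}+6)\eps$. Let $\eps\to0$. \hfill$\Box$

\subsection{Proof of Proposition \ref{reg}}

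(i) In the first case, $\max_{k\in B_j}w_k=o(2^j/\log j)$. So $N_j(\eps)/\log j\to\infty$, and $(\mathcal W)$ holds.

In the second case, suppose that $(\mathcal W)$ holds. Then $w_k=o(S_k)$, so $B_j$ has weight at least $2^{j-1}$ for large $j$. Each of its indices has weight at least $c2^j/\log j$, for some $c>0$. For $\eps=\min(c,1/2)$ we get $N_j(\eps)\le1+\log j$. The series then diverges, a contradiction.

(ii) For $x\ne0$ and $z_t=V_t^{-1}x$, we have $z_t'=-V_t^{-1}V_t'z_t$. Hence, uniformly in $x$,
$$\frac d{dt}\log|z_t|^2=-a_t\,\frac{z_t^*\bigl(U+U^*+o(1)\bigr)z_t}{|z_t|^2}.$$
For $t_0$ large, there are thus constants $0<c\le c'$ such that
$$e^{-c'(A_t-A_s)}\le\|\Gamma_{s,t}\|\le e^{-c(A_t-A_s)},\qquad t_0\le s\le t .$$
This gives $(\mathcal C_0)$, and shows that $A_{t_{k+1}}-A_{t_k}$ stays between two positive constants. Since
$$d\log\det V_t^2=\bigl(\operatorname{tr}(U+U^*)+o(1)\bigr)\,dA_t,$$
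the first weight has bounded $(w_k)$. For the second, $w_k/S_k$ is of exact order $(\log k)^{-\alpha}$, and $\log\log S_k\sim\log k$. In both cases (i) applies. \hfill$\Box$

\subsection{Proof of Propositions \ref{app1} and \ref{app2}}

For the random walk, take $M_t=M_{\lfloor t\rfloor}$, $V_t=\sqrt t$, $t_0=1$ and $W=\sum_nd_n\delta_n$. Then $t_k=4^k$. Condition $(\mathcal M_2)$ holds, and $(\mathcal H)$ is the ordinary central limit theorem. The limit is Gaussian and full, so Theorem \ref{main} gives the equivalence.

Let $\psi(x)=x/\log\log x$, which is eventually increasing. For $n\in I_k$ we have $S_{k-1}\le D_n\le S_k$, and $\sum_{n\in I_k}1/n\to\log4$. If $nd_n=o(\psi(D_n))$, then $w_k=o(\psi(S_k))$, and $(\mathcal W)$ holds. If $nd_n\ge c\psi(D_n)$ for large $n$, then $w_k\ge c\psi(S_{k-1})$ for large $k$. Under $(\mathcal W)$ we would have $S_{k-1}\sim S_k$, which contradicts Proposition \ref{reg}(i).

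For Proposition \ref{app2}, let $\phi(z)=-z^2/2+o(z^2)$ be the L\'evy exponent of $X$, and put $y_{s,t}=V_t^{-1}(1,g_s)^*$. Then
$$\hat\pi_t(u)=\exp\int_0^t\phi(\langle u,y_{s,t}\rangle)\,ds,\qquad\sup_{s\le t}|y_{s,t}|\to0 .$$
The diagonal entries of $\int_0^ty_{s,t}y_{s,t}^*\,ds$ tend to $1$. The off-diagonal entry is
$$t^{-1/2}e^{-t^\theta/2}\int_1^tg_s\,ds=O(t^{-\theta/2}).$$
So $(\mathcal H)$ and $(\mathcal M_2)$ hold, with $\mu_\infty=\mathcal N(0,\mathrm{Id})$. If $t_0\ge\theta^{-1/\theta}$, then $\|\Gamma_{s,t}\|=\sqrt{s/t}$ and $t_k=4^kt_0$. Theorem \ref{main} gives the equivalence. For $dt/t$ we have $w_k=\log4$. For $d\log\det V_t^2=d(\log t+t^\theta)$ we have $w_k/S_k\to1-4^{-\theta}>0$.

Finally, the scalar normalization $e^{t^\theta/2}$ satisfies $(\mathcal C)$ for large $t$, with $A_t=t^\theta$. The second assertion follows from Theorem \ref{main} and Proposition \ref{reg}(ii). \hfill$\Box$

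\end{document}
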